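\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,cite,url}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Rad}{\mathfrak{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}
\title{An Additive Logarithmic Price for Incompatibility in Learning from Quantum Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quantum PAC model, a learner uses labeled quantum samples to select a measurement from a concept class. The standard approach divides the class into $m$ compatible subclasses and spends a separate batch of samples on each. We show that one batch can serve them all. Suppose that a class, finite or infinite, is covered by $m$ jointly measurable subclasses, each with Rademacher complexity $O(\sqrt{d/k})$ on $k$ points, as holds for VC dimension $d\ge1$. Then a collective measurement on $O\big((d+\log m+\log(1/\delta))/\epsilon^2\big)$ samples learns the class agnostically, whatever the dimension of the Hilbert space. Each of the three terms is needed in the worst case. The same bound holds for samples in an arbitrary entangled state, provided that they are shuffled and that risk is measured on held-out samples. The proof rests on two operator inequalities. One compares incompatible learning algorithms on a single training set. The other squares the failure probability of a learner without a second training set.
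\end{abstract}

\section{Introduction}
A classical learner can try many models on one data set. It fits each of $m$ models to the same training samples and keeps the one that does best on a validation set. If each model has Vapnik--Chervonenkis (VC) dimension $d$, the number of samples grows as $d+\log m$. Quantum data appear to forbid this practice. Fitting one model measures the samples, and they cannot be copied beforehand.

Heidari, Padakandla and Szpankowski \cite{HPS} introduced the quantum probably approximately correct (QPAC) model, in which the samples are labeled quantum states and the predictors are measurements. They asked for the sample complexity of a concept class and identified the \textit{compatibility} of its members as the obstacle. Their algorithm partitions a finite class into $m$ compatible subclasses and gives each one its own batch. Its sample bound is therefore a sum of $m$ classical bounds.

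Later results fall into two groups. The first keeps the partition and allows infinite subclasses, measured by VC-type or fat-shattering dimensions \cite{PM,MP}. These bounds still grow at least linearly in $m$. Das and Magner \cite{DM} compare such single-copy rules with entangled ones. The second group drops the partition and counts predictors. Classical shadows give a bound logarithmic in the number of extreme points of the class, multiplied by a shadow norm that can grow with the dimension \cite{HS}. For a finite class $\CC$ and fixed confidence, threshold search takes $O(\epsilon^{-2}\log^2|\CC|)$ samples \cite{BO}. It was extended to non-identical product states in \cite{FQR}. Shadow tomography estimates all risks from $O(\epsilon^{-2}\log|\CC|\log(|\CC|/\delta))$ samples \cite{GPSTW,JHL}, or at fixed confidence from $O(\epsilon^{-3}\log|\CC|\sqrt{\log\dim H})$ samples \cite{COPW}. These counting bounds do not recover the classical VC rate, even when $m=1$.

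As a prototype, consider a laboratory that can read out a device in any of $m$ incompatible settings and pass the readout to a classical classifier. It wants to find the best setting together with the best classifier for that setting. Must it collect a training set for every setting?

We prove that it need not. If every subclass has complexity $d$, in a sense that includes VC dimension, then
\begin{equation}\label{eq:rate}
O\Big(\frac{d+\log m+\log(1/\delta)}{\epsilon^2}\Big)
\end{equation}
samples suffice for a learner that measures them collectively. Thus the sum over subclasses becomes a maximum, and incompatibility adds only $O(\epsilon^{-2}\log m)$. Taking the subclasses to be single predictors gives the classical rate $O(\epsilon^{-2}\log(|\CC|/\delta))$ for every finite class. For sharp binary measurements in finite dimension, our bounds determine the sample complexity up to constant factors and this additive term. An example shows that the term can be necessary.

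The samples also need not be independent. We prove \eqref{eq:rate} for shuffled samples in any joint state, with risk measured on held-out samples. Independence can be removed from general learning tasks by de Finetti arguments, at a cost in the number of samples \cite{FKMO}. Here the order of the bound is unchanged.

There are two challenges. First, we must compete with $m$ algorithms that all consume the same samples. We use the algorithms themselves as an \textit{operator-valued prior} in the exponential weights method \cite{FS}, and postpone their measurement until the validation samples have been taken into account. The weights are normalized by the integral measurement of Beigi and Tomamichel \cite{BT}, which is also used in \cite{GPSTW}.

Second, this gives only constant confidence, and repetition would multiply the cost by $\log(1/\delta)$. Instead we apply a Newton--Schulz step to the validated learner, which squares its failure probability. Amplification without fresh copies of the input is in the spirit of Marriott and Watrous \cite{MW}. Our step needs a guarantee for all permutation-invariant inputs. For this reason entangled samples enter the proof even when the actual samples are independent.

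Section \ref{sec:model} describes the model. Section \ref{sec:main} states the results. The algorithm is constructed and analyzed in Section \ref{sec:proof}, and Section \ref{sec:lower} proves the lower bounds.

\noindent\textbf{Preliminaries:}
Hilbert spaces are separable and logarithms are natural. A POVM is a countable family of positive operators whose sum converges strongly to $I$. For an observable $O$, the spectral projector of the event $O>v$ is $\one\{O>v\}$. Inside a probability or an expectation, $O$ denotes the outcome of measuring it. A state on several registers is \textit{symmetric} if its density operator is invariant under permutations of the registers. We write $\Sym(X)$ for the average of $X$ over these permutations. For self-adjoint $X$,
\begin{equation}\label{eq:sym}
\Sym(X)\le\delta I\iff \tr(\tau X)\le\delta\ \text{ for all symmetric }\tau .
\end{equation}
We use three standard facts \cite{Bhatia,Choi}. The logarithm is operator monotone. If $\Phi$ is a unital positive map, then $\Phi(X)^2\le\Phi(X^2)$ for self-adjoint $X$, and $\Phi(\log X)\le\log\Phi(X)$ for positive invertible $X$.

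\section{The Quantum Learning Model}\label{sec:model}
We follow \cite{HPS}. A sample is a register with Hilbert space $H=H_X\otimes H_Y$, where $H_Y$ stores a label from a finite set $\mathcal{Y}$. An unknown distribution $D$ on feature states $\rho_x$ and labels $y$ produces the average state
\[
\rho_{XY}=\sum_{x,y}D(x,y)\,\rho_x\otimes|y\rangle\langle y| .
\]
A predictor $h$ is a POVM $\{M^h_{\hat y}:\hat y\in\mathcal{Y}\}$ on $H_X$. Given a loss $\ell:\mathcal{Y}\times\mathcal{Y}\to[0,1]$, its \textit{loss operator} is
\[
\Lambda_h=\sum_{y,\hat y}\ell(y,\hat y)\,M^h_{\hat y}\otimes|y\rangle\langle y|,\qquad 0\le\Lambda_h\le I .
\]
Its risk is $L_D(h)=\tr(\Lambda_h\rho_{XY})$. A concept class $\CC$ is a set of predictors, and $\opt_\CC=\inf_{g\in\CC}L_D(g)$. A \textit{learner} on $n$ samples is a POVM $\{E_h\}$ on $H^{\otimes n}$ with outcomes in $\CC$.

\begin{definition}[QPAC]\label{def:qpac}
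The sample complexity $n_\CC(\epsilon,\delta)$ is the least $n$ for which some learner, applied to $\rho_{XY}^{\otimes n}$, satisfies $\PP\{L_D(h)>\opt_\CC+\epsilon\}\le\delta$ for every finite set of feature states and every $D$.
\end{definition}

\begin{example}\label{ex:pauli}
A predictor measures each of $q$ qubits along one of the three Pauli axes and applies a linear threshold function to the outcomes. The loss is the 0--1 loss. The class consists of $m=3^q$ compatible subclasses, each of VC dimension $q+1$. At fixed confidence, separate batches use on the order of $q3^q/\epsilon^2$ samples. Since $\log|\CC|=\Theta(q^2)$, the bound of \cite{GPSTW,JHL} is $O(q^4/\epsilon^2)$, and even $\epsilon^{-2}\log|\CC|$ is quadratic in $q$. Theorems \ref{thm:main} and \ref{thm:sharp} show that the sample complexity is $\Theta(q/\epsilon^2)$ for small $\epsilon$ and small fixed $\delta$.
\end{example}

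\noindent\textbf{Dependent Samples:}
Without independence, we evaluate a predictor on samples that the learner has not touched. For a set $B$ of registers, let
\[
\Lambda_h(B)=\frac1{|B|}\sum_{i\in B}\Lambda_h^{(i)} ,
\]
where $\Lambda_h^{(i)}$ acts on register $i$. This observable is measured by measuring $\Lambda_h$ on each register and averaging. Two predictors may be incompatible, so we compare them on disjoint sets.

\begin{definition}\label{def:dep}
Take $n+2b$ registers in an arbitrary joint state and permute them uniformly at random. Apply a learner to the first $n$ to obtain $h$, and split the rest into sets $B$ and $W$ of size $b$. The learner \textit{$(\epsilon,\delta)$-learns $\CC$ from dependent samples with test size $b$} if, for every joint state and every $g\in\CC$,
\[
\PP\{\Lambda_h(B)>\Lambda_g(W)+\epsilon\}\le\delta .
\]
\end{definition}

After the permutation the state is symmetric. Hence it suffices to consider symmetric states.

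\subsection{QPAC learning is a special case}\label{sec:special}
Suppose one learner satisfies Definition \ref{def:dep} for all large $b$. Apply it to independent copies of $\rho_{XY}$ and let $b\to\infty$. The law of large numbers and Fatou's lemma give $\PP\{L_D(h)>L_D(g)+\epsilon\}\le\delta$ for each $g\in\CC$. Letting $L_D(g)$ decrease to $\opt_\CC$ gives the guarantee of Definition \ref{def:qpac}.

\section{Quantum PAC Learning Results}\label{sec:main}
We first describe the subclasses that can share a measurement. A class $\CC_0$ is \textit{jointly measurable} if its members are classical post-processings of one POVM on $H_X$. Reading the label as well, we obtain a POVM $\{K_z\}$ on $H$, called the \textit{root}, and functions $f_h$ with values in $[0,1]$ such that
\begin{equation}\label{eq:root}
\Lambda_h=\sum_z f_h(z)K_z,\qquad h\in\CC_0 .
\end{equation}
In finite dimension, the compatible classes of \cite{HPS}, which consist of commuting sharp measurements, are of this form. Their root measures a common eigenbasis.

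\begin{definition}\label{def:complexity}
For a class satisfying \eqref{eq:root}, let
\[
\Rad(k)^2=\sup_{z_1,\dots,z_k}\EE\sup_{h\in\CC_0}\Big|\frac1k\sum_{i=1}^k\sigma_if_h(z_i)\Big|^2 ,
\]
where the $\sigma_i$ are independent uniform signs. The class has \textit{complexity at most $d$ at scale $\eta_0$}, where $d\ge1$, if $\Rad(\lceil d/\eta^2\rceil)\le\eta$ for all $\eta\in[\eta_0,1]$.
\end{definition}

This is a classical Rademacher complexity. By the Efron--Stein inequality, $\Rad(k)^2$ exceeds the square of its first-moment version by at most $1/k$. Standard bounds \cite[Ch.~13]{BLM} therefore give, at every scale, $d=O(\log(2|\CC_0|))$ for a finite class. They give $d=O(V)$ for binary classifiers of VC dimension $V\ge1$ under the 0--1 loss. More generally, $d$ is finite at each scale whenever $\Rad(k)\to0$.

\begin{definition}\label{def:cover}
A \textit{compatibility cover of weight $m$} of $\CC$ is a countable family of jointly measurable subclasses $\CC_r\subseteq\CC$, together with a probability vector $(\pi_r)$, such that $\sum_{r:\,g\in\CC_r}\pi_r\ge1/m$ for every $g\in\CC$.
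\end{definition}

A partition into $m$ jointly measurable subclasses is a cover of weight $m$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $c$ with the following property. Let $\epsilon,\delta\in(0,1)$. Suppose that $\CC$ has a compatibility cover of weight $m$ in which every subclass has complexity at most $d$ at scale $\epsilon/612$. Then there is a learner on
\[
n\le \frac{c}{\epsilon^2}\Big(d+\log m+\log\frac1\delta\Big)
\]
samples that $(\epsilon,\delta)$-learns $\CC$ from dependent samples with every test size $b\ge c\,\epsilon^{-2}\log(e/\delta)$. In particular, $n_\CC(\epsilon,\delta)$ satisfies the same bound.
\end{theorem}

The next result shows that the terms $d$ and $\log(1/\delta)$ are needed class by class.

\begin{theorem}\label{thm:sharp}
Let $\CC$ be a class of sharp two-outcome measurements in finite dimension, with the 0--1 loss, that can be partitioned into $m$ compatible subclasses. View each compatible subset of $\CC$ as a set of Boolean functions on a common eigenbasis. Let $V$ be the largest VC dimension of such a subset, and assume $V\ge1$. There are universal constants $c_0,c_1,c_2>0$ such that, for $\epsilon,\delta\le c_0$,
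\[
c_1\frac{V+\log\frac1\delta}{\epsilon^2}\le n_\CC(\epsilon,\delta)\le c_2\frac{V+\log m+\log\frac1\delta}{\epsilon^2}.
\]
\end{theorem}

The remaining term can be necessary even for a class that would be easy to learn from classical descriptions of the states.

\begin{proposition}\label{prop:anti}
Let $\Gamma_1,\dots,\Gamma_m$, $m\ge2$, be pairwise anticommuting Hermitian unitary matrices. Let $\CC$ consist of the measurements $\{(I\pm\Gamma_r)/2\}$, with labels $\pm1$ and the 0--1 loss. For $\epsilon\le1/4$,
\[
n_\CC(\epsilon,\delta)\ge\frac{(1-\delta)\log m-\log2}{16\epsilon^2}.
\]
A learner that is shown the matrices $\rho_x$ of its samples needs only $\lceil1/(\delta\epsilon^2)\rceil$ samples, for every $m$.
\end{proposition}

\begin{remark}
A single predictor has complexity $1$. Hence Theorem \ref{thm:main} gives $n_\CC(\epsilon,\delta)=O(\epsilon^{-2}\log(2|\CC|/\delta))$ for every finite class. In \cite{HPS} this order was obtained for compatible classes.
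\end{remark}

\subsection{The algorithm and the proof of the main result}\label{sec:proof}
We first solve a threshold problem: if some $g\in\CC$ has loss at most $u$, find a predictor with loss at most $v$. A search over thresholds then finishes the proof.

\begin{definition}\label{def:reliable}
A learner on $k$ registers is \textit{$(u,v,b,\delta)$-reliable for $g$} if
\begin{equation}\label{eq:reliable}
\PP\{\Lambda_h(B)>v,\ \Lambda_g(W)\le u\}\le\delta
\end{equation}
for every symmetric state on its $k$ registers and two further disjoint sets $B,W$ of size $b$. Here $h$ is the output of the learner. It is reliable for a class if it is reliable for each member.
\end{definition}

We compare different test sets by a sampling bound. The use of classical sampling bounds for quantum populations was developed by Bouman and Fehr \cite{BF}.

\begin{lem}\label{lem:sampling}
In a symmetric state, let $B,B'$ be disjoint sets of at least $b$ registers each. Let $h$ be fixed, or be the outcome of a measurement on other registers. Then, for $\gamma>0$,
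\begin{align}
\PP\{\Lambda_h(B')-\Lambda_h(B)\ge\gamma\}&\le2e^{-b\gamma^2/2},\label{eq:tail}\\
\EE\big(\Lambda_h(B')-\Lambda_h(B)\big)^2&\le1/b .\label{eq:var}
\end{align}
\end{lem}
\begin{IEEEproof}
Conditioned on $h$, the state of $B\cup B'$ is symmetric. Measure $\Lambda_h$ on each of these registers and condition on the multiset of outcomes. Let $\mu$ be its mean. Each of the two averages is then the mean of a sample drawn without replacement from numbers in $[0,1]$. It has expectation $\mu$ and variance at most $1/(4b)$, which gives \eqref{eq:var}. By Hoeffding's inequality \cite[Sec.~6]{Hoeffding}, it deviates from $\mu$ by $\gamma/2$ or more in a given direction with probability at most $e^{-b\gamma^2/2}$. This gives \eqref{eq:tail}.
\end{IEEEproof}

\noindent\textbf{Compatible Classes:}
Inside one subclass we minimize the empirical loss after the root measurement, as in \cite{HPS,MP}. We check that this rule works for dependent samples.

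\begin{lem}\label{lem:compatible}
Let $\CC_0$ be jointly measurable with complexity at most $d$ at scale $\eta\le1$, and let $k=\lceil d/\eta^2\rceil$. There is a learner on $2k$ registers that is $(u,u+51\eta,b,0.03)$-reliable for $\CC_0$, for all $u$ and all $b\ge\eta^{-2}$.
\end{lem}
\begin{IEEEproof}
Split the registers into halves $S$ and $S'$. The learner measures the root on each register of $S$, obtaining $z_1,\dots,z_k$, and ignores $S'$. With $\hat f_g=\frac1k\sum_if_g(z_i)$, it outputs some $h$ such that $\hat f_h\le\inf_{g\in\CC_0}\hat f_g+\eta$.

Suppose the root were also measured on $S'$, giving outcomes $z_i'$ and averages $\hat f'_g$. The law of the outcomes is invariant under exchanging any $z_i$ with $z_i'$. Making these exchanges at random and using Minkowski's inequality gives
\begin{equation}\label{eq:ghost}
\EE\sup_{g\in\CC_0}(\hat f'_g-\hat f_g)^2\le4\Rad(k)^2\le4\eta^2 .
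\end{equation}
For a fixed $j\in\CC_0$ and a real number $a$, equation \eqref{eq:root} and the inequality $\Phi(X)^2\le\Phi(X^2)$ give
\[
(\Lambda_j(S')-aI)^2\le\sum_{z'_1,\dots,z'_k}(\hat f'_j-a)^2\,K_{z'_1}\otimes\dots\otimes K_{z'_k}.
\]
Now let $j$ be any function of the outcomes on $S$. Condition on these outcomes and take $a=\hat f_j$. By \eqref{eq:ghost}, $\EE(\Lambda_j(S')-\hat f_j)^2\le4\eta^2$. Since $k,b\ge\eta^{-2}$, combining this with \eqref{eq:var} yields
\begin{equation}\label{eq:nine}
\EE(\Lambda_j(B)-\hat f_j)^2\le9\eta^2 ,
\end{equation}
and the same bound holds with $W$ in place of $B$.

Fix $g\in\CC_0$. The event in \eqref{eq:reliable}, with $v=u+51\eta$, implies that $\Lambda_h(B)-\hat f_h>25\eta$ or $\hat f_g-\Lambda_g(W)>25\eta$. Apply \eqref{eq:nine} with $j=h$ and with $j=g$. By Markov's inequality, the probability is at most $18/625<0.03$.
\end{IEEEproof}

\noindent\textbf{Sharing the Training Samples:}
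Let $\{\Pi_h\}$ be a POVM on a system $S$. It plays the role of a prior. Let $B_1,\dots,B_T$ be further systems, and let $0\le Q_h^t\le I$ be an operator on $B_t$ for each $h$. For $\lambda>0$ and $0\le t\le T$, define
\begin{align}
A_h^t&=\Pi_h\otimes e^{-\lambda Q_h^1}\otimes\dots\otimes e^{-\lambda Q_h^t},\qquad Z_t=\sum_hA_h^t,\nonumber\\
G_h^t&=\int_0^\infty(Z_t+sI)^{-1}A_h^t\,(Z_t+sI)^{-1}\,ds .\label{eq:G}
\end{align}
We have $Z_0=I$ and $e^{-\lambda t}I\le Z_t\le I$. Since $\int_0^\infty x(x+s)^{-2}ds=1$ for $x>0$, the family $\{G_h^t\}$ is a POVM on $S,B_1,\dots,B_t$. Below we omit identity factors on unused systems.

\begin{lem}\label{lem:hedge}
Let $\{E_h\}$ be any POVM on $S$ with $E_h\le m\Pi_h$ for all $h$. Then
\begin{multline}\label{eq:hedge}
(1-e^{-\lambda})\sum_{t=1}^T\sum_hG_h^{t-1}\otimes Q_h^t\\
\le\lambda\sum_{t=1}^T\sum_hE_h\otimes Q_h^t+(\log m)I .
\end{multline}
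\end{lem}
\begin{IEEEproof}
Let $X,Y$ be positive and invertible. Write $X_s=X+sI$, $Y_s=Y+sI$ and $\Delta=Y-X$. The resolvent identity, used twice, gives
\[
X_s^{-1}-Y_s^{-1}=X_s^{-1}\Delta X_s^{-1}-X_s^{-1}\Delta Y_s^{-1}\Delta X_s^{-1}.
\]
The subtracted operator is positive. Integrating over $s$ gives
\begin{equation}\label{eq:tangent}
\log Y-\log X\le\int_0^\infty X_s^{-1}\Delta X_s^{-1}\,ds .
\end{equation}
Take $X=Z_{t-1}\otimes I$ and $Y=Z_t$. Since $e^{-\lambda x}\le1-(1-e^{-\lambda})x$ on $[0,1]$,
\[
\Delta\le-(1-e^{-\lambda})\sum_hA_h^{t-1}\otimes Q_h^t .
\]
The operator $X_s^{-1}$ acts trivially on $B_t$. So \eqref{eq:tangent} yields
\[
\log Z_t-\log Z_{t-1}\le-(1-e^{-\lambda})\sum_hG_h^{t-1}\otimes Q_h^t .
\]
Summing over $t$ shows that the left side of \eqref{eq:hedge} is at most $-\log Z_T$.

Put $N_h=\sum_tQ_h^t$. By assumption, $mZ_T\ge\sum_hE_h\otimes e^{-\lambda N_h}$. The map $(X_h)_h\mapsto\sum_hE_h\otimes X_h$ is unital and positive. Hence
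\begin{align*}
\log Z_T+(\log m)I&\ge\log\sum_hE_h\otimes e^{-\lambda N_h}\\
&\ge-\lambda\sum_hE_h\otimes N_h ,
\end{align*}
which proves \eqref{eq:hedge}.
\end{IEEEproof}

For scalars, this is the analysis of exponential weights in \cite{FS}. In \eqref{eq:hedge} the competitor is itself a measurement of the training samples. The POVMs $G^0,\dots,G^{T-1}$ need not be compatible with each other, because we will perform only one of them.

\begin{lem}\label{lem:union}
Let $(\CC_r,\pi_r)$ be a cover of $\CC$ of weight $m$. Suppose each $\CC_r$ has a $(u,v,b,\delta)$-reliable learner $\{E_h^r\}$ on $k$ registers. Then, for each $T\ge1$, there is a learner on $k+(T-1)b$ registers that is $(u,v,b,\delta')$-reliable for $\CC$, where
\[
\delta'=\frac{\delta+T^{-1}\log m}{1-e^{-1}} .
\]
\end{lem}
\begin{IEEEproof}
Let $S$ consist of $k$ registers, and let $B_1,\dots,B_T,W$ consist of $b$ registers each. In \eqref{eq:G} take
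\[
\Pi_h=\sum_r\pi_rE_h^r,\qquad Q_h^t=\one\{\Lambda_h(B_t)>v\},\qquad\lambda=1 .
\]
The learner draws $t$ uniformly from $\{1,\dots,T\}$ and measures $\{G_h^{t-1}\}$. It does not touch $B_T$ or $W$.

Fix $g\in\CC$. Let $\{E_h\}$ be the mixture of the learners $\{E_h^r\}$ under $\pi$ conditioned on $g\in\CC_r$. This mixture is $(u,v,b,\delta)$-reliable for $g$, and $E_h\le m\Pi_h$. Tensor \eqref{eq:hedge} with $\one\{\Lambda_g(W)\le u\}$ and take the expectation in a symmetric state. The right side is at most $T\delta+\log m$. On the left side, symmetry lets us replace $B_t$ by $B_T$ in the $t$th term. The left side then equals $(1-e^{-1})T$ times the probability in \eqref{eq:reliable} for the new learner, with $B=B_T$.
\end{IEEEproof}

\noindent\textbf{Amplifying the Confidence:}
A classical learner whose output fails validation can reshuffle its data and try again. The next lemma has the same effect on quantum data. Its additional cost does not depend on $k$.

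\begin{lem}\label{lem:square}
Suppose a learner on $k$ registers is $(u,v,b,\delta)$-reliable for $\CC$. Then there is a learner on $k+2b$ registers with the following property. For all $g\in\CC$ and $\gamma>0$, all further disjoint sets $B',W'$ of at least $b$ registers each, and all symmetric states,
\begin{multline}\label{eq:square}
\PP\{\Lambda_h(B')>v+\gamma,\ \Lambda_g(W')\le u-\gamma\}\\
\le\tfrac52\delta^2+9e^{-b\gamma^2/2}.
\end{multline}
\end{lem}
\begin{IEEEproof}
Let $\{E_h\}$ be the given learner, acting on $S$. On the $k+2b$ registers $S\cup B\cup W$, define
\[
P_h=\Sym\big(E_h\otimes\one\{\Lambda_h(B)\le v\}\otimes I_W\big),\quad F=I-\sum_hP_h .
\]
Thus $0\le F\le I$, and $F$ represents a failed validation. Fix $h_0\in\CC$ and set
\begin{equation}\label{eq:newton}
E_h'=\big(I+\tfrac F2\big)P_h\big(I+\tfrac F2\big)+\one\{h=h_0\}\,\frac{3F^2+F^3}4 .
\end{equation}
This is a POVM, because $(1+\frac x2)^2(1-x)=1-\frac{3x^2+x^3}4$. It is the new learner.

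For $P\ge0$ we have $(X+Y)^\dagger P(X+Y)\le2X^\dagger PX+2Y^\dagger PY$. Hence $E_h'\le2P_h+U_h$, where $U_h\ge0$ is the sum of $\frac12FP_hF$ and the last term of \eqref{eq:newton}. Moreover,
\[
\sum_hU_h=\frac{F^2(I-F)}2+\frac{3F^2+F^3}4\le\frac54F^2 .
\]
Let $\tau$ be a symmetric state on all registers. The left side of \eqref{eq:square} is therefore at most $2p_1+\frac54p_2$, where
\begin{align*}
p_1&=\sum_h\tr\big[\tau\,(P_h\otimes\one\{\Lambda_h(B')>v+\gamma\})\big],\\
p_2&=\tr\big[\tau\,(F^2\otimes\one\{\Lambda_g(W')\le u-\gamma\})\big].
\end{align*}
Put $\xi=2e^{-b\gamma^2/2}$. As $\tau$ is symmetric, we may drop $\Sym$ from $P_h$ in $p_1$. Then $p_1$ is the probability that the output of the old learner satisfies $\Lambda_h(B)\le v$ and $\Lambda_h(B')>v+\gamma$. By \eqref{eq:tail}, $p_1\le\xi$.

To bound $p_2$, write $F=F_1+F_2$, where
\[
F_1=\Sym\Big(\sum_hE_h\otimes\one\{\Lambda_h(B)>v\}\otimes\one\{\Lambda_g(W)\le u\}\Big)
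\]
and $F_2$ has $\one\{\Lambda_g(W)>u\}$ as its last factor instead. Reliability and \eqref{eq:sym} give $0\le F_1\le\delta I$. Also $0\le F_2\le\Sym(\one\{\Lambda_g(W)>u\})\le I$, so $F_2^2\le F_2$. Consequently,
\[
F^2\le2F_1^2+2F_2^2\le2\delta^2I+2\Sym(\one\{\Lambda_g(W)>u\}).
\]
Dropping $\Sym$ again and using \eqref{eq:tail},
\[
p_2\le2\delta^2+2\,\PP\{\Lambda_g(W)>u,\ \Lambda_g(W')\le u-\gamma\}\le2\delta^2+2\xi .
\]
Thus $2p_1+\frac54p_2\le\frac52\delta^2+\frac92\xi$, as claimed.
\end{IEEEproof}

The operator bound $F_1\le\delta I$ is where the guarantee for entangled inputs is used. A bound on product states alone would not let us square it.

\noindent\textbf{General Classes:}
We now combine the three constructions. The test sizes will grow geometrically, so that their sum is comparable to the last one.

\begin{lem}\label{lem:threshold}
Let $\gamma,\delta\in(0,1)$. Suppose $\CC$ has a compatibility cover of weight $m$ whose subclasses have complexity at most $d$ at scale $\gamma/102$. There are integers
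\[
n=O\Big(\frac{d+\log m+\log(1/\delta)}{\gamma^2}\Big),\qquad b=O\Big(\frac{\log(e/\delta)}{\gamma^2}\Big),
\]
with $2e^{-b\gamma^2/2}\le\delta$, such that for every $u$ some learner on $n$ registers satisfies
\[
\PP\{\Lambda_h(B)>u+\gamma,\ \Lambda_g(W)\le u\}\le\delta
\]
for all $g\in\CC$, all further disjoint sets $B,W$ of at least $b$ registers each, and all symmetric states.
\end{lem}
\begin{IEEEproof}
Let $\eta=\gamma/102$ and $b_0=\lceil\eta^{-2}\rceil$. By Lemma \ref{lem:compatible}, each subclass has a $(u+\frac\gamma4,u+\frac{3\gamma}4,b_0,0.03)$-reliable learner on $2\lceil d/\eta^2\rceil$ registers. Apply Lemma \ref{lem:union} with $T=\lceil25\log(2m)\rceil$. The result is reliable for $\CC$, with the same thresholds and test size, and with failure probability at most $0.07/(1-e^{-1})<1/(3e)$.

Let $J\ge0$ be the least integer with $2^J\ge\log(1/\delta)$. Put $\gamma_0=\gamma/24$, and for $1\le t\le J$ put
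\[
\gamma_t=\frac\gamma{24}\,2^{-(J-t)/3},\qquad b_t=\big\lceil\eta^{-2}\,2^J\,2^{-(J-t)/3}\big\rceil .
\]
Then $b_0\le\dots\le b_J$, and
\[
b_t\gamma_t^2\ge2^{t+4},\qquad\sum_{t=0}^J\gamma_t\le\frac\gamma{24}\Big(1+\frac1{1-2^{-1/3}}\Big)<\frac\gamma4 .
\]
Apply Lemma \ref{lem:square} for $t=0,\dots,J$, with test size $b_t$ and gap $\gamma_t$ at step $t$. Let $\delta_t=\frac13e^{-2^t}$. Before step $0$ the failure probability is at most $\delta_0$. If it is at most $\delta_t$ before step $t$, then afterwards it is at most
\[
\tfrac52\delta_t^2+9e^{-2^{t+3}}\le3\delta_t^2=\delta_{t+1},
\]
where we used $e^6>162$. This holds for all test sets of size at least $b_t$, so the next step applies.

At the end the failure probability is at most $\delta_{J+1}\le\delta$, and each threshold has moved by less than $\gamma/4$. The claimed inequality follows with $b=b_J$. This value satisfies $b\gamma^2\ge102^2\,2^J$, so $2e^{-b\gamma^2/2}\le\delta$. The number of registers is
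\[
2\lceil d/\eta^2\rceil+(T-1)b_0+2\sum_{t=0}^Jb_t .
\]
The last sum is $O(2^J/\gamma^2)$, and $2^J\le2\log(e/\delta)$.
\end{IEEEproof}

Algorithm \ref{alg} searches for the right threshold. Let $N$ be the least integer with $(2/3)^N\le\epsilon$. For $1\le i\le N$ set
\[
\gamma_i=\tfrac16(2/3)^{i-1},\qquad\delta_i=\tfrac14\,2^{-(N-i)}\delta .
\]
From here on, $n_i$ and $b_i$ denote the integers given by Lemma \ref{lem:threshold} for $(\gamma_i,\delta_i)$.

\begin{algorithm}[h]
\caption{Learning with shared samples}\label{alg}
\DontPrintSemicolon
\KwIn{A compatibility cover of $\CC$ and $\sum_i(n_i+b_i)$ samples.}
\KwOut{A predictor $h\in\CC$.}
Set $a=0$ and let $h$ be any member of $\CC$.\;
\For{$i=1$ \KwTo $N$}{
Set $u_i=a+2\gamma_i$.\;
Apply the learner of Lemma \ref{lem:threshold} for $(u_i,\gamma_i,\delta_i)$ to $n_i$ unused samples, obtaining $h_i$.\;
Measure $\Lambda_{h_i}(B_i)$ on a set $B_i$ of $b_i$ unused samples.\;
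\eIf{the outcome is at most $u_i+\gamma_i$}{accept: set $h=h_i$.}{reject: set $a=u_i$.}
}
\Return $h$.
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By the choice of $N$, we have $\gamma_i>\frac\epsilon6(3/2)^{N-i}$. In particular $\gamma_i/102>\epsilon/612$, so Lemma \ref{lem:threshold} applies in every round. Up to a universal constant, the number of samples is at most
\[
\frac1{\epsilon^2}\sum_{j\ge0}\Big(\frac49\Big)^j\Big(d+\log m+\log\frac1\delta+j\Big),
\]
which has the stated order. Likewise $\max_ib_i=O(\epsilon^{-2}\log(e/\delta))$.

Fix $g\in\CC$, held-out sets $B,W$ of size at least $\max_ib_i$, and a symmetric state. Conditioned on the first $i-1$ rounds, the unused registers are again in a symmetric state. We consider two bad events for round $i$.

The first is that the round rejects although $\Lambda_g(W)\le u_i$. By Lemma \ref{lem:threshold}, applied to $B_i$ and $W$, it has probability at most $\delta_i$.

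The second is that round $i$ is the last accepting round and $\Lambda_h(B)>u_i+2\gamma_i$. On this event $h=h_i$. To bound its probability, imagine measuring $\Lambda_{h_i}(B)$ regardless of the later rounds, which act on other registers. The event implies $\Lambda_{h_i}(B)-\Lambda_{h_i}(B_i)>\gamma_i$. By \eqref{eq:tail}, its probability is at most $2e^{-b_i\gamma_i^2/2}\le\delta_i$.

Hence no bad event occurs, except with probability $2\sum_i\delta_i\le\delta$. Associate with round $i$ the interval $[a,a+6\gamma_i]$, which is $[0,1]$ for $i=1$. Acceptance lowers its right end to $u_i+2\gamma_i$. Rejection raises its left end to $u_i$. Either way its length is multiplied by $2/3$, so the final interval has length at most $\epsilon$. If no bad event occurs, then $\Lambda_g(W)$ is at least the final left end and $\Lambda_h(B)$ is at most the final right end. This proves the guarantee of Definition \ref{def:dep}. The bound on $n_\CC(\epsilon,\delta)$ follows from Section \ref{sec:special}.
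\end{IEEEproof}

\subsection{Proofs of the lower bounds}\label{sec:lower}
\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}]
Each subclass of the partition has complexity $O(V)$, so the upper bound follows from Theorem \ref{thm:main}.

For the lower bound, take as feature states $V$ orthonormal eigenvectors that are shattered by a compatible subset of $\CC$. As observed in \cite{HPS}, orthogonal feature states make the problem classical. A learner acts as a randomized classical algorithm, and a predictor acts as a randomized classifier. By shattering, $\opt_\CC$ is the Bayes risk. Rounding a randomized classifier to its more likely label at each point at most doubles its excess over the Bayes risk. We thus obtain a classical $(2\epsilon,\delta)$ agnostic learner for all Boolean functions on $V$ points. For small $\epsilon$ and $\delta$, any such learner needs $\Omega((V+\log(1/\delta))/\epsilon^2)$ samples \cite[Ch.~28]{SB}.
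\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:anti}]
We use the standard combination of the Holevo and Fano inequalities \cite{Wilde}. Anticommutation gives $\tr\Gamma_r=0$, and $\tr(\Gamma_r\Gamma_s)=0$ for $r\ne s$. Under the $r$th distribution, let $y$ be uniform on $\{\pm1\}$ and let the feature state be $(I+4\epsilon y\Gamma_r)/\dim H_X$. Predictor $r$ has risk $\frac12-2\epsilon$, and all the others have risk $\frac12$. So a successful learner identifies $r$.

One sample has relative entropy
\[
\tfrac12\sum_{\pm}(1\pm4\epsilon)\log(1\pm4\epsilon)\le16\epsilon^2
\]
with respect to the maximally mixed state. For uniform $r$, Holevo's bound therefore limits the mutual information between $r$ and the output to $16n\epsilon^2$. By Fano's inequality this information is at least $(1-\delta)\log m-\log2$.

For the last claim, let $w_r=\tr(\Gamma_r\rho_x)$. Since $(\sum_rw_r\Gamma_r)^2=\|w\|_2^2I$, we have $\|w\|_2^2=\tr(\rho_x\sum_rw_r\Gamma_r)\le\|w\|_2$, and so $\|w\|_2\le1$. Predictor $r$ has risk $(1-\EE[yw_r])/2$. A learner that sees the matrices can compute the sample mean of $yw$. Its mean squared Euclidean error is at most $1/n$. For $n\ge1/(\delta\epsilon^2)$ the error is at most $\epsilon$ with probability at least $1-\delta$. In that case, choosing the largest coordinate gives excess risk at most $\epsilon$.
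\end{IEEEproof}

\section{Conclusion}
A class covered by $m$ jointly measurable subclasses of complexity $d$ can be learned from $O(\epsilon^{-2}(d+\log m+\log(1/\delta)))$ samples. This is the classical rate for a union of $m$ classes, and it persists for shuffled entangled samples evaluated on held-out data. The learner is a collective measurement, and we make no claim about its computational cost. It selects a predictor without estimating every risk, so it does not improve the bounds for shadow tomography. Theorem \ref{thm:main} also does not characterize learnability for classes that have no compatibility cover of finite weight.

\end{document}
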